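# Nested Sequents for First-Order Modal Logics with Recursively Enumerable Frame Conditions via Auxiliary Brackets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a cut-free nested sequent system for the first-order modal logic of every class of frames defined by a recursively enumerable set of first-order conditions on accessibility and domains. This extends known systems for seriality, path conditions and the standard domain conditions to, among others, density, convergence and the McKinsey condition. Sequents are unordered trees built with the usual bracket and seven auxiliary ones, each read as a normal modality on an expansion of the frame. Completeness holds for end sequents without auxiliary brackets. The rules do not depend on the frame conditions; only a finite context-free grammar, which parameterizes the reachability rules, does. Conversely, every system of this form that is complete for its own frames captures a logic of this kind. For finitely many conditions, nested proofs are at most polynomially larger than proofs in a labeled calculus. Finally, with further bracket types, the grammar can be replaced by finitely many structural rules.

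## 1 Introduction

Cut-free proof systems derive a theorem from its subformulae, and for this reason they underlie much of the work on proof search, interpolation and decidability in modal logic. Many modal logics call for a richer data structure than Gentzen's sequents. Two such structures concern us here: *labeled sequents* [17, 22], which are in effect graphs of Gentzen sequents, and *nested sequents* [2, 3, 11], which are trees of them.

Labeled calculi are available for arbitrary first-order frame conditions, since every first-order theory has a conservative geometric extension [7]. A nested sequent has the advantage of denoting a modal formula, but the known range of nested calculi is much smaller. In the propositional setting, propagation rules parameterized by context-free grammars handle path axioms [10, 21]. The Geach axioms have been treated by adding converse brackets [10] or an unbounded supply of indices [8, 18]. For display calculi, Kracht [13] showed that analytic structural rules capture exactly the primitive tense axioms, and inception calculi [6] reach the inductive axioms through a new kind of rule.

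For first-order modal logics, Lyon [14] introduced nested systems with *signatures* and *reachability rules*. His main theorem states that they are sound and cut-free complete for any combination of seriality, the path conditions $wR^nu\wedge wR^kv\to uRv$, and increasing, decreasing, constant or non-empty domains. Lyon and Orlandelli [15, 16] added identity and outer domains and proved syntactic cut-elimination. The most general of these systems [16] still have seriality and path conditions as their only conditions on accessibility.

Our first contribution extends Lyon's theorem to **every recursively enumerable (r.e.) set $\mathcal C$ of first-order conditions on accessibility and domains** (Theorem 18). The conditions may have any quantifier prefix, may use equality, and may mix worlds with individuals. We fix one list of rules and seven auxiliary bracket types. From $\mathcal C$ we compute a finite context-free grammar for which these rules prove exactly the valid sequents that have no auxiliary brackets. Side conditions are reachability conditions that never inspect formulae, and every rule is sound under the usual formula interpretation, with one box for each bracket type.

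The difficulty is that a condition such as convergence yields a world with several predecessors, while a node of a tree has one parent. Copying the node loses the information that the copies agree on individuals introduced later in the proof. We therefore attach the worlds in use to one branch of the sequent, whose bracket types record what is known about them. Reachability rules consult this record by walking along the branch. They are sound because every frame has an expansion whose new points are the truthful records.

Our second contribution consists of three results about these systems.

- Finite grammars whose systems are complete for their own frames yield no logics other than those above (Theorem 20).
- For finite $\mathcal C$, the systems polynomially simulate the labeled calculus of Section 3 (Theorem 21).
- With further bracket types, finitely many structural rules can replace the reachability conditions (Theorem 22).

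The generality has a cost. The formula interpretation uses modalities outside the object language, and the grammars are large. Cut is shown redundant by completeness rather than by a reduction procedure. For the conditions they cover, the systems of [14, 16] are simpler.

Several ingredients are borrowed. Auxiliary vocabulary was used to obtain finite presentations by Kleene [12] and by Craig and Vaught [5], and Thomason [20] used auxiliary modalities for coding. Treating frame reasoning as a constraint goes back to Frisch and Scherl [9]. Lemma 4 is a form of Savitch's simulation of arbitrary grammars by context-free ones [19]. Our rule $(sh)$ is a variant of the shift rule of [16], and $(tp)$ resembles Fitting's rule for components with the same index [8].

Section 2 fixes the logics and the facts about grammars that we need. Section 3 proves a labeled calculus complete. Section 4 constructs the expanded frames and the grammars, Section 5 presents the nested systems and the main results, and Section 6 concludes.

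## 2 Preliminaries

### 2.1 First-order Modal Logics

Let $\mathrm{Var}$ be a denumerable set of variables, and take countably many predicates of each arity. Formulae are given by
$$\varphi ::= p(\vec x)\mid x=y\mid\neg\varphi\mid\varphi\vee\varphi\mid\Diamond\varphi\mid\exists x\varphi .$$
The other connectives are defined as usual. In all our languages we identify formulae that differ only in bound variables.

**Definition 1 (Frame, Model).** A *frame* is a tuple $F=(W,R,U,D)$, where $W$ and $U$ are non-empty, $R\subseteq W\times W$, and $D(w)\subseteq U$ for $w\in W$. A *model* adds a set $V(p,w)\subseteq U^n$ for each $n$-ary $p$ and each $w$. It is *strict* if $V(p,w)\subseteq D(w)^n$ always holds. An *assignment* is a map $\mu:\mathrm{Var}\to U$. At a world $w$:

- $p(\vec x)$ is true iff $\mu(\vec x)\in V(p,w)$, and $x=y$ is true iff $\mu(x)=\mu(y)$;
- $\neg$ and $\vee$ are classical;
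- $\Diamond\varphi$ is true iff $\varphi$ is true at some $R$-successor of $w$;
- $\exists x\varphi$ is true iff $\varphi$ is true at $w$ under $\mu[d/x]$ for some $d\in D(w)$.

Strict models are used in [14] and arbitrary ones in [16]. Our results hold under either convention, and we fix one of them. The rules named $(ds)$ below are present exactly when models are required to be strict.

**Definition 2 (Frame Condition).** A *frame formula* is a two-sorted first-order formula with atoms $wRu$, $x\in D(w)$, $w=u$ and $x=y$. Its world variables are called *labels*. A *frame condition* is a closed frame formula. For a set $\mathcal C$ of frame conditions, a *$\mathcal C$-frame* is a frame satisfying $\mathcal C$. The logic $\mathsf{QK}(\mathcal C)$ is the set of formulae true at all worlds, under all assignments, in all models on $\mathcal C$-frames.

All conditions of [14, 16] are frame conditions, and so is the requirement $\forall x\exists w\,(x\in D(w))$ built into the frames of [14]. Further examples are:

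- density: $\forall w,u\,(wRu\to\exists v\,(wRv\wedge vRu))$;
- convergence: $\forall w,u,v\,(wRu\wedge wRv\to\exists t\,(uRt\wedge vRt))$;
- the McKinsey condition: $\forall w\exists u\,(wRu\wedge\forall v\,(uRv\to u=v))$;
- new individuals at every step: $\forall w,u\,(wRu\to\exists x\,(x\in D(u)\wedge x\notin D(w)))$.

### 2.2 Grammar-theoretic Preliminaries

The set of *bracket types* is $B=\{\Diamond,\mathsf v,\mathsf i,\mathsf s,0,1,+,-\}$. All types other than $\Diamond$ are *auxiliary*. The alphabet $\Sigma$ contains each $a\in B$ and its *converse* $\bar a$. We put $\bar{\bar a}=a$ and $\overline{a_1\cdots a_n}=\bar a_n\cdots\bar a_1$.

A *grammar* $S$ is a set of context-free productions with terminal alphabet $\Sigma$ and five distinguished nonterminals $A_\kappa$, for $\kappa\in\{\mathsf R,\mathsf D,\mathsf W,\mathsf I,\mathsf N\}$. We write $L(A)$ for the set of terminal strings generated from $A$. The five languages will express accessibility, domain inclusion, identity of worlds, identity of individuals, and disjointness of domains.

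We use the standard simulation of machines by rewriting systems (see [1]).

**Fact 3.** *From a nondeterministic Turing machine accepting $K\subseteq\Sigma^*$ one can compute a finite semi-Thue system $T$ over an alphabet $\Omega\supseteq\Sigma$, and a letter $Z$, such that $K=\{\sigma\in\Sigma^* : Z\Rightarrow_T^*\sigma\}$. If the machine accepts $\sigma$ in $t$ steps, then $\sigma$ has a derivation of length polynomial in $t+|\sigma|$.*

Given $T$, take a new letter $\triangleright$ and an injection $c$ of $\Omega\cup\{\triangleright\}$ into bit strings of one fixed length. Extend $c$ to words, and put $\langle\beta\rangle=c(\triangleright\beta)$ for $\beta\in\Omega^*$.

**Lemma 4.** *From $T$ one can compute finitely many context-free productions that generate, from a nonterminal $A$, exactly the strings*
$$\langle Z\rangle\;\overline{\langle\beta_1\rangle}\langle\gamma_1\rangle\cdots\overline{\langle\beta_n\rangle}\langle\gamma_n\rangle\;\overline{\langle\sigma\rangle}\,\sigma \tag{$*$}$$
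*where $n\ge0$, each $\beta_j\Rightarrow_T\gamma_j$ is a single rewriting step, and $\sigma\in\Sigma^*$.*

*Proof.* Let $e$ range over $\Omega$, $a$ over $\Sigma$, and $l\to r$ over $T$. Take the productions
$$
\begin{aligned}
A&\to\langle Z\rangle N, & M&\to\overline{c(e)}\,M\,c(e)\ \mid\ \overline{c(l)}\,M'\,c(r),\\
N&\to MN\mid E, & M'&\to\overline{c(e)}\,M'\,c(e)\ \mid\ \overline{c(\triangleright)}\,c(\triangleright),\\
&& E&\to\overline{c(a)}\,E\,a\ \mid\ \overline{c(\triangleright)}.
\end{aligned}
$$
Then $M$ generates the strings $\overline{\langle\beta l\beta'\rangle}\langle\beta r\beta'\rangle$, and $E$ generates the strings $\overline{\langle\sigma\rangle}\sigma$. ∎

## 3 Labeled Sequent Systems

A *labeled sequent* is an expression $\Lambda=\mathcal R,\Gamma\vdash\Delta$, where $\mathcal R$ is a finite set of frame formulae and $\Gamma,\Delta$ are finite sets of labeled formulae $w:\varphi$. Its *names* are the labels and variables occurring free in it. It is *$\mathcal C$-valid* if no model on a $\mathcal C$-frame, with any values for the names, makes all of $\mathcal R$ and $\Gamma$ true and all of $\Delta$ false.

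Figure 1 defines the calculus $\mathsf L(\mathcal C)$. All rules in this paper are cumulative: a premise is the conclusion together with some additional material. We describe rules by listing that material, and we separate two premises by $\parallel$.

| Rule | Requirement on the conclusion | Added in the premise(s) |
|---|---|---|
| $(ax)$ | $w:p(\vec x)\in\Gamma\cap\Delta$ | no premise |
| $(\bot)$ | $\mathcal C\cup\mathcal R$ is unsatisfiable | no premise |
| $(\neg_l)$ | $w:\neg\varphi\in\Gamma$ | $w:\varphi$ to $\Delta$ |
| $(\neg_r)$ | $w:\neg\varphi\in\Delta$ | $w:\varphi$ to $\Gamma$ |
| $(\vee_l)$ | $w:\varphi\vee\psi\in\Gamma$ | $w:\varphi$ to $\Gamma$ $\parallel$ $w:\psi$ to $\Gamma$ |
| $(\vee_r)$ | $w:\varphi\vee\psi\in\Delta$ | $w:\varphi$ and $w:\psi$ to $\Delta$ |
| $(\Diamond_l)$ | $w:\Diamond\varphi\in\Gamma$; $u$ fresh | $wRu$ to $\mathcal R$, and $u:\varphi$ to $\Gamma$ |
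| $(\Diamond_r)$ | $w:\Diamond\varphi\in\Delta$; $wRu$ in $\mathcal R$ | $u:\varphi$ to $\Delta$ |
| $(\exists_l)$ | $w:\exists x\varphi\in\Gamma$; $y$ fresh | $y\in D(w)$ to $\mathcal R$, and $w:\varphi[y/x]$ to $\Gamma$ |
| $(\exists_r)$ | $w:\exists x\varphi\in\Delta$; $y\in D(w)$ in $\mathcal R$ | $w:\varphi[y/x]$ to $\Delta$ |
| $(ds)$ | $w:p(\vec x)\in\Gamma$ | some $x_j\in D(w)$ to $\mathcal R$ |
| $(=_l)$ | $w:x=y$ in $\Gamma$ | $x=y$ to $\mathcal R$ |
| $(=_r)$ | $w:x=y$ in $\Delta$ | $x\ne y$ to $\mathcal R$ |
| $(tp)$ | $u:p(\vec x)\in\Gamma$; $w=u$ in $\mathcal R$ | $w:p(\vec x)$ to $\Gamma$ |
| $(rp)$ | $w:p(\vec z,x,\vec z\,')\in\Gamma$; $x=y$ in $\mathcal R$ | $w:p(\vec z,y,\vec z\,')$ to $\Gamma$ |
| $(wit)$ | $u,y$ fresh | $\theta$ to $\mathcal R$ $\parallel$ $\neg\exists u\exists y\,\theta$ to $\mathcal R$ |

**Figure 1.** The calculus $\mathsf L(\mathcal C)$. In $(wit)$, $\theta$ is any frame formula whose free names, apart from $u$ and $y$, are names of the conclusion.

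The usual rule for a geometric axiom in $\mathcal C$ (see [17]) is derivable in a number of steps depending only on the axiom. One introduces the witnesses and atoms of each disjunct by $(wit)$ and closes the remaining branches by $(\bot)$.

**Theorem 5 ($\mathsf L(\mathcal C)$ Completeness).** *Every $\mathcal C$-valid labeled sequent is provable in $\mathsf L(\mathcal C)$.*

*Proof.* Suppose $\Lambda_0$ is unprovable. A rule applied to an unprovable sequent has an unprovable premise. Up to the choice of fresh names there are countably many rule instances, and an applicable instance stays applicable when the sequent grows. Hence there is an increasing sequence $\Lambda_0,\Lambda_1,\dots$ of unprovable sequents in which every instance that becomes applicable is eventually applied. Let $\mathcal R,\Gamma,\Delta$ be the unions of their three parts.

No $\Lambda_n$ is an instance of $(\bot)$. By compactness, some frame $F'$ and some valuation $\nu$ of the names satisfy $\mathcal C\cup\mathcal R$. If $\exists u\exists y\,\theta$ is true under $\nu$, its negation is not in $\mathcal R$, so $(wit)$ has put an instance of $\theta$ into $\mathcal R$. This has two consequences.

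First, both sorts have names, and every true existential formula about the names has a named witness. By the Tarski–Vaught test, the values of the names form an elementary substructure $F$ of $F'$. Thus $F$ is a $\mathcal C$-frame satisfying $\mathcal R$. Second, taking $\theta$ without $u$ and $y$, every frame formula about the names that is true in $F$ belongs to $\mathcal R$.

Define a model on $F$ by
$$V(p,\nu(w))=\{\nu(\vec x) : u:p(\vec x)\in\Gamma\text{ for some }u\text{ with }\nu(u)=\nu(w)\}.$$
It is strict if $(ds)$ is present. We show by induction on $\varphi$ that $w:\varphi$ is true if it is in $\Gamma$ and false if it is in $\Delta$.

Predicate atoms in $\Gamma$ are true by definition. Suppose $w:p(\vec x)\in\Delta$ were true. Then $\Gamma$ contains some $u:p(\vec y)$ with $w=u$ and all $y_j=x_j$ in $\mathcal R$. By $(tp)$ and $(rp)$ we get $w:p(\vec x)\in\Gamma$, so some $\Lambda_n$ is an instance of $(ax)$, a contradiction.

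Identities are handled by $(=_l)$ and $(=_r)$. The Boolean cases, and the cases of $\Diamond$ and $\exists$ in $\Gamma$, follow directly from the corresponding rules. If $w:\Diamond\varphi\in\Delta$, then each successor of $\nu(w)$ is $\nu(u)$ for a label $u$ with $wRu$ in $\mathcal R$, so $u:\varphi\in\Delta$. The case $w:\exists x\varphi\in\Delta$ is the same, with $y\in D(w)$ in place of $wRu$. Therefore $\Lambda_0$ is not $\mathcal C$-valid. ∎

## 4 Frame Expansion

We first describe the structures in which auxiliary brackets are interpreted.

**Definition 6 ($S$-frame).** A *$B$-frame* is a tuple $(P,W,(R_a)_{a\in B},U,D)$. Here $P$ is a set of points, each $R_a$ is a binary relation on $P$, the set $W\subseteq P$ is non-empty and closed under $R_\Diamond$-successors, $U\neq\emptyset$, and $D(p)\subseteq U$ for $p\in P$. Its *base* is the frame obtained by restricting $R_\Diamond$ and $D$ to $W$. Let $R_{\bar a}$ be the converse of $R_a$, and let $R_\sigma$ be the composite relation along a string $\sigma$.

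For a grammar $S$, an *$S$-frame* is a $B$-frame satisfying the following.

- **(E1)** Each point of $W$ has an $\mathsf i$-successor.
- **(E2)** For $b\in\{0,1\}$ and $d\in U$, each point has a $b$-successor whose domain contains $d$.
- **(E3)** Each point has a $+$-successor or a $-$-successor that has a non-empty domain and a $\mathsf v$-successor.
- **(E4)** $R_{\mathsf v\Diamond}\subseteq R_{\mathsf{sv}}$.
- **(E5)** If $\sigma\in L(A_\kappa)$ and $pR_\sigma q$, then $(p,q)$ has the property in the middle column below.

| $\kappa$ | Property of $(p,q)$ | $\kappa$-literals $\lambda(\xi,\zeta)$ |
|---|---|---|
| $\mathsf R$ | $pR_\Diamond q$ | $\xi R\zeta$ |
| $\mathsf D$ | $D(q)\subseteq D(p)$ | $\zeta\in D(\xi)$ |
| $\mathsf W$ | $p=q$ | $\xi=\zeta$ (worlds) |
| $\mathsf I$ | $d=e$ for all $d\in D(p)$ and $e\in D(q)$ | $\xi=\zeta$ (individuals) |
| $\mathsf N$ | $D(p)\cap D(q)=\emptyset$ | $\zeta\notin D(\xi)$; also $\xi\ne\zeta$ (individuals) |

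The last column defines the *$\kappa$-literals*, which are used below. Models on $B$-frames are defined as before, with $\Diamond$ interpreted by $R_\Diamond$. Validity means truth at the points of $W$, so a formula is valid on a $B$-frame iff it is valid on its base.

We now construct a grammar $S(\mathcal C)$ such that every $\mathcal C$-frame is the base of an $S(\mathcal C)$-frame. Fix world variables $\mathbf w_0,\mathbf w_1,\dots$ and individual variables $\mathbf x_0,\mathbf x_1,\dots$, called *registers*. A *register formula* is a frame formula whose free variables are registers.

Write each register formula $\theta$ over a finite alphabet, with indices in binary, prefix a start marker, and apply a binary block code. This gives a bit string $\ulcorner\theta\urcorner$ of linear length, and no such code is a suffix of another.

**Definition 7 (Script, Diagram).** A *script* is a word over $\{\mathsf i,\mathsf s,0,1,+,-\}$ in which $\mathsf i$ can occur only as the first letter and $\mathsf s$ is not the first letter.

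Let $\alpha$ be a script and $n=|\alpha|+1$. Suppose that $\alpha=a_1\cdots a_m\ulcorner\theta\urcorner$ and that all free registers of $\theta$ have index at most $m$. Then $\theta_\alpha$ is obtained from $\theta$ by simultaneously changing index $0$ to $n$ and each positive index $j$ to $m+1-j$. In all other cases $\theta_\alpha$ is $\mathbf w_n\ne\mathbf w_n$.

The *diagram* of a script is defined by $\delta(\varepsilon)=\emptyset$ and
$$
\begin{aligned}
\delta(\alpha a)&=\delta(\alpha)\quad(a\in\{\mathsf i,0,1\}), & \delta(\alpha{+})&=\delta(\alpha)\cup\{\theta_\alpha\},\\
\delta(\alpha\mathsf s)&=\delta(\alpha)\cup\{\mathbf w_{n-1}R\mathbf w_n\}, & \delta(\alpha{-})&=\delta(\alpha)\cup\{\neg\exists\mathbf w_n\exists\mathbf x_n\,\theta_\alpha\}.
\end{aligned}
$$

Each position of a script thus stands for a world and an individual. A code asks whether some pair has a given property, and refers to earlier positions by counting backwards. The letters $+$ and $-$ are the two answers.

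**Definition 8 (Expansion).** Let $F=(W,R,U,D)$ be a frame. The points of the $B$-frame $F^+$ are the sequences
$$r=w\,(a_1,w_1,d_1)\cdots(a_n,w_n,d_n)\qquad(n\ge0;\ w,w_j\in W;\ d_j\in U)$$
such that:

- $a_1\cdots a_n$ is a script, called the script of $r$;
- $w_1=w$ if $a_1=\mathsf i$;
- $\delta(a_1\cdots a_n)$ is true in $F$ under $\mathbf w_j\mapsto w_j$ and $\mathbf x_j\mapsto d_j$.

The points with $n=0$ are the worlds of $F$. They keep their domains, and $R_\Diamond=R$. The other points are *records*. A record $r$ as above has domain $\{d_n\}$, and its only $\mathsf v$-successor is $w_n$. Worlds have no $\mathsf v$-successors. For each remaining type $a$, we put $rR_ar'$ iff $r'$ extends $r$ by one triple whose first entry is $a$.

**Definition 9 (Route, $S(\mathcal C)$).** Let $\lambda$ be a register formula and $j\geq1$.

- If $\mathbf x_j$ is free in $\lambda$, a *$\lambda$-route to $\mathbf x_j$* is a string $\bar{+}\;\overline{\ulcorner\lambda\urcorner}\;\bar b_1\cdots\bar b_{j-1}$ with all $b_k\in\{\mathsf s,0,1,+,-\}$.
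- If $\mathbf w_j$ is free in $\lambda$, a *$\lambda$-route to $\mathbf w_j$* is a string of the same form followed by $\mathsf v$ or by $\bar{\mathsf i}$.

The language $K_\kappa$ consists of the strings $\bar\sigma\tau$ such that, for some $\kappa$-literal $\lambda=\lambda(\xi,\zeta)$ in registers of positive index, $\sigma$ is a $\lambda$-route to $\xi$ and $\tau$ is a $\lambda$-route to $\zeta$. In addition, $K_{\mathsf N}$ contains $\bar\alpha\alpha$ for every script $\alpha$ that begins with $\mathsf i$ and for which $\mathcal C\cup\delta(\alpha)$ is unsatisfiable.

If $\mathcal C$ is r.e., then so are the five languages, by Gödel's completeness theorem. We apply Fact 3 and Lemma 4 to each $K_\kappa$, using disjoint sets of nonterminals and start symbol $A_\kappa$. The union is the finite grammar $S(\mathcal C)$. It is computable from an enumeration of $\mathcal C$.

**Lemma 10.** *If $\mathcal C$ is r.e. and $F$ is a $\mathcal C$-frame, then $F^+$ is an $S(\mathcal C)$-frame with base $F$.*

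*Proof.* The base is $F$ by definition. The letters $\mathsf i,0,1$ add nothing to a diagram, which gives (E1) and (E2).

For (E3), let $r$ have script $\alpha$. If some pair $(w',d)$ satisfies $\theta_\alpha$, with the earlier registers evaluated as in $r$, then $r(+,w',d)$ is a record. Otherwise $r(-,w',d)$ is a record for any pair. Every record has a non-empty domain and a $\mathsf v$-successor.

For (E4), if $rR_{\mathsf v}w'$ and $w'Ru$, then $r(\mathsf s,u,d)$ is a record with $\mathsf v$-successor $u$.

We verify (E5) first for the strings in $K_\kappa$. Suppose $pR_{\bar\sigma\tau}q$, where $\sigma$ and $\tau$ are $\lambda$-routes to $\xi$ and $\zeta$. Then some point $r$ satisfies $rR_\sigma p$ and $rR_\tau q$. Its script has the form $\alpha{+}$ with $\alpha=a_1\cdots a_m\ulcorner\lambda\urcorner$. Since $\theta_\alpha$ is true under the values in $r$, the default case of Definition 7 does not apply. Hence the indices in $\lambda$ are at most $m$, and $\lambda$ holds when $\mathbf w_j$ and $\mathbf x_j$ are given the values $w_{m+1-j}$ and $d_{m+1-j}$.

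A route to $\mathbf x_j$ leads from $r$ to its initial segment with $m+1-j\geq1$ triples, whose domain is $\{d_{m+1-j}\}$. A route to $\mathbf w_j$ continues from there to $w_{m+1-j}$. This is clear if it ends in $\mathsf v$. If it ends in $\bar{\mathsf i}$, then $m+1-j=1$ and it arrives at $w=w_1$. In each row of the table, the truth of $\lambda$ now gives the required property of $(p,q)$.

Next let $\bar\alpha\alpha$ be one of the additional strings of $K_{\mathsf N}$. If $pR_{\bar\alpha}q$, then the script of $p$ ends with $\alpha$. As $\alpha$ begins with $\mathsf i$, that script equals $\alpha$. Then $\mathcal C\cup\delta(\alpha)$ is satisfied in $F$, which is impossible. So $R_{\bar\alpha\alpha}$ is empty.

It remains to pass from $K_\kappa$ to $L(A_\kappa)$. Suppose $pR_{\langle\gamma\rangle}r$ and $p'R_{\langle\beta\rangle}r$. Both $\langle\gamma\rangle$ and $\langle\beta\rangle$ are suffixes of the script of $r$. Since $c$ is a block code, one of $\triangleright\gamma$ and $\triangleright\beta$ is a suffix of the other. Hence $\gamma=\beta$, and therefore $p=p'$.

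Apply this repeatedly to a walk from $p$ to $q$ along a string of the form $(*)$. We obtain $Z=\beta_1$, $\gamma_1=\beta_2$, …, $\gamma_n=\sigma$ (or $Z=\sigma$ if $n=0$), and the walk is back at $p$ when the final factor $\sigma$ begins. Thus $\sigma\in K_\kappa$ and $pR_\sigma q$, and this case has already been treated. ∎

## 5 Nested Sequent Systems

A *nested sequent* is an expression
$$X;\Gamma\vdash\Delta,[\Psi_1]^{a_1},\dots,[\Psi_k]^{a_k}\qquad(k\geq0),$$
where the *signature* $X$ is a finite multiset of variables, $\Gamma$ and $\Delta$ are finite multisets of formulae, each $\Psi_j$ is a nested sequent, and $a_j\in B$. The order of the brackets is immaterial.

We view a nested sequent as a tree and call its nodes *components*. The top component of $\Psi_j$ is an *$a_j$-child* of the component displayed above. A sequent is *ordinary* if all its brackets have type $\Diamond$; these are the nested sequents of [14]. As in [15], the sequent above has the formula interpretation
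$$\Big(\bigwedge_{x\in X}\exists y\,(y=x)\wedge\bigwedge\Gamma\Big)\to\Big(\bigvee\Delta\vee\bigvee_j\Box_{a_j}\mathrm{fm}(\Psi_j)\Big),$$
where $\mathrm{fm}(\Psi_j)$ interprets $\Psi_j$ and $\Box_a$ is the box of $R_a$.

A *refutation* of $\Phi$ in a model on a $B$-frame consists of an assignment $\mu$ and a map $f$ from components to points such that:

- the root is mapped into $W$, and $f(w)R_af(u)$ whenever $u$ is an $a$-child of $w$;
- if $w$ is $X;\Gamma\vdash\Delta$, then $\mu(X)\subseteq D(f(w))$, and at $f(w)$ all of $\Gamma$ is true and all of $\Delta$ is false.

A sequent is *valid* on a $B$-frame if it has no refutation there. Equivalently, its formula interpretation is valid there. For ordinary sequents this definition also applies to frames, with $P=W$.

**Definition 11 (Reachability).** A *path* in a nested sequent may move from a component to an $a$-child, reading $a$, or from an $a$-child to its parent, reading $\bar a$. We write $w\leadsto_\kappa u$ if some path from $w$ to $u$ reads a string in $L(A_\kappa)$.

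We write $x\sim y$ if there are components $w\leadsto_{\mathsf I}u$ with $x$ in the signature of $w$ and $y$ in that of $u$. The relation $x\mathbin\#y$ is defined in the same way from $\leadsto_{\mathsf N}$.

For a finite grammar these relations are decidable in polynomial time, by intersecting a context-free language with a regular one (cf. [10]). Figure 2 defines the system $\mathsf N(S)$, with $\mathbf e$ abbreviating $\emptyset;\emptyset\vdash\emptyset$. The first ten rules are cumulative forms of rules from [14].

| Rule | Requirement on the conclusion | Added in the premise(s) |
|---|---|---|
| $(ax)$ | $p(\vec x)$ on both sides of $w$ | no premise |
| $(\neg_l)$ | $\neg\varphi$ left in $w$ | $\varphi$ right in $w$ |
| $(\neg_r)$ | $\neg\varphi$ right in $w$ | $\varphi$ left in $w$ |
| $(\vee_l)$ | $\varphi\vee\psi$ left in $w$ | $\varphi$ left in $w$ $\parallel$ $\psi$ left in $w$ |
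| $(\vee_r)$ | $\varphi\vee\psi$ right in $w$ | $\varphi,\psi$ right in $w$ |
| $(\Diamond_l)$ | $\Diamond\varphi$ left in $w$ | $[\emptyset;\varphi\vdash\emptyset]^\Diamond$ to $w$ |
| $(p_\Diamond)$ | $\Diamond\varphi$ right in $w$; $w\leadsto_{\mathsf R}u$ | $\varphi$ right in $u$ |
| $(\exists_l)$ | $\exists x\varphi$ left in $w$; $y$ fresh | $y$ to the signature of $w$, and $\varphi[y/x]$ left in $w$ |
| $(s_\exists)$ | $\exists x\varphi$ right in $w$; $w\leadsto_{\mathsf D}u$; $y$ in the signature of $u$ | $\varphi[y/x]$ right in $w$ |
| $(ds)$ | $p(\vec x)$ left in $w$ | some $x_j$ to the signature of $w$ |
| $(=_l)$ | $x=y$ left in $w$; $x\mathbin\#y$ | no premise |
| $(=_r)$ | $x=y$ right in $w$; $x\sim y$ | no premise |
| $(dis)$ | $x\mathbin\#x$ | no premise |
| $(tp)$ | $p(\vec x)$ left in $u$; $w\leadsto_{\mathsf W}u$ | $p(\vec x)$ left in $w$ |
| $(rp)$ | $p(\vec z,x,\vec z\,')$ left in $w$; $x\sim y$ | $p(\vec z,y,\vec z\,')$ left in $w$ |
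| $(in)$ | none | $[\mathbf e]^{\mathsf i}$ to the root |
| $(d)$ | $b\in\{0,1\}$; $x$ any variable | $[x;\emptyset\vdash\emptyset]^b$ to $w$ |
| $(br)$ | $y$ fresh | $[y;\emptyset\vdash\emptyset,[\mathbf e]^{\mathsf v}]^+$ to $w$ $\parallel$ $[y;\emptyset\vdash\emptyset,[\mathbf e]^{\mathsf v}]^-$ to $w$ |
| $(sh)$ | $w$ contains $[\Psi]^\Diamond$; $u$ has a $\mathsf v$-child $t$ with $t\leadsto_{\mathsf W}w$ | $[\mathbf e,[\Psi]^{\mathsf v}]^{\mathsf s}$ to $u$ |

**Figure 2.** The nested system $\mathsf N(S)$.

Every formula in a proof is a subformula of the end sequent, up to substitution of variables.

**Lemma 12.** *Let $S$ be any grammar. If the conclusion of a rule of $\mathsf N(S)$ has a refutation in a model on an $S$-frame, then some premise has a refutation in that model. Hence provable sequents are valid on all $S$-frames.*

*Proof.* Let $(f,\mu)$ refute the conclusion. A path from $w$ to $u$ reading $\sigma$ gives $f(w)R_\sigma f(u)$. So $w\leadsto_\kappa u$ implies that $(f(w),f(u))$ has the property listed for $\kappa$ in (E5). In particular, $x\sim y$ implies $\mu(x)=\mu(y)$, and $x\mathbin\#y$ implies $\mu(x)\ne\mu(y)$. It follows that initial sequents have no refutation, and that $(f,\mu)$ refutes the premises of $(p_\Diamond)$, $(s_\exists)$, $(tp)$ and $(rp)$.

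The Boolean rules, $(\Diamond_l)$ and $(\exists_l)$ follow from the truth conditions, and $(ds)$ from strictness. For $(in)$, $(d)$ and $(br)$, extend $f$ using (E1), (E2) and (E3). In the last case, give the fresh variable a value in the domain of the new point.

For $(sh)$, let $w'$ be the top component of $\Psi$. We have $f(u)R_{\mathsf v}f(t)=f(w)$ and $f(w)R_\Diamond f(w')$. By (E4) there is a point $r$ with $f(u)R_{\mathsf s}r$ and $rR_{\mathsf v}f(w')$. Map the new $\mathsf s$-child to $r$, and map the copy of $\Psi$ in the same way as the original. ∎

For completeness, fix an r.e. set $\mathcal C$ and work in $\mathsf N(S(\mathcal C))$. A sequent *extends* another if it results from adding variables, formulae and brackets to its components. We say that we can *pass* from $\Phi$ to an extension $\Phi'$ if there is a derivation of $\Phi$ whose only open leaf is $\Phi'$. The relations $\leadsto_\kappa$ persist in extensions.

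**Lemma 13 (Padding).** *If a path from $w$ to $u$ reads a string $\sigma\in K_\kappa$, then we can pass to a sequent in which $w\leadsto_\kappa u$.*

*Proof.* Take a derivation $Z=\gamma_0\Rightarrow\cdots\Rightarrow\gamma_n=\sigma$ in the semi-Thue system for $K_\kappa$. For each $j$, use $(d)$ to attach to $w$ a chain of brackets spelling $\langle\gamma_j\rangle$. Walk down and up each chain in turn, and then follow the given path. The string read has the form $(*)$. ∎

**Definition 14 (Spine).** A *spine* of a nested sequent is a descending path $c_0,c_1,\dots,c_m$ from the root whose bracket types form a script $\alpha$ beginning with $\mathsf i$. Its diagram is $\delta(\alpha)$.

For $1\le j\le m$, the component $c_j$ *displays* $\mathbf x_j$, and every $\mathsf v$-child of $c_j$ *displays* $\mathbf w_j$. The root also displays $\mathbf w_1$. A register formula is *over the spine* if its free registers have indices in $\{1,\dots,m\}$.

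Let $\theta$ be a register formula whose free registers have indices at most $m$. To *ask* $\theta$ is to apply rules bottom-up as follows.

1. Let $\theta^\circ$ be $\theta$ with each positive index $j$ changed to $m+1-j$. Use $(d)$ to prolong the spine by $\ulcorner\theta^\circ\urcorner$.
2. Apply $(br)$ at the end of the spine. In each premise, prolong the spine by the new $+$ or $-$ bracket, say at position $n$.

Let $\theta'$ be $\theta$ with index $0$ changed to $n$. By Definition 7, the diagram gains $\theta'$ in the *positive* premise and $\neg\exists\mathbf w_n\exists\mathbf x_n\theta'$ in the *negative* premise.

**Lemma 15.** *Let $\Phi$ have a spine with script $\alpha$. In (2)–(5), the resulting spine prolongs the given one.*

1. *If $\mathcal C\cup\delta(\alpha)$ is unsatisfiable, then $\Phi$ is provable.*
2. *Let $\lambda(\xi,\zeta)$ be a $\kappa$-literal over the spine, and let $p$ and $q$ display $\xi$ and $\zeta$. From the positive premise of asking $\lambda$ we can pass to a sequent in which $p\leadsto_\kappa q$.*
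3. *If $\delta(\alpha)$ entails a formula $\theta$ over the spine, we can pass to a sequent whose diagram contains $\theta$. If $\theta$ is a literal as in (2), we can also arrange that $p\leadsto_\kappa q$.*
4. *If $p$ displays $\mathbf w_j$, $l\geq1$, and the signatures of $p$ and $c_l$ share a variable, we can pass to a sequent whose diagram contains $\mathbf x_l\in D(\mathbf w_j)$.*
5. *If $p$ displays $\mathbf w_j$ and contains $[\Psi]^\Diamond$, we can pass to a sequent in which, for some $l$, the top component of a copy of $\Psi$ displays $\mathbf w_l$ and the diagram contains $\mathbf w_jR\mathbf w_l$.*

*Proof.* (1) Prolong the spine by a $0$-bracket with some variable $x$ in its signature. The path from the new component $c$ up to the root and back reads $\overline{\alpha0}\,\alpha0$, which is in $K_{\mathsf N}$. Lemma 13 gives $c\leadsto_{\mathsf N}c$, so $x\mathbin\#x$ and $(dis)$ applies.

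(2) Start at the new $+$-child and climb past the code to $c_m$. Reaching $c_j$ takes $m-j$ further steps, none of which crosses the $\mathsf i$-bracket. A component displaying $\mathbf w_j$ is one more step away, reading $\mathsf v$ or $\bar{\mathsf i}$. Thus the paths from the $+$-child to $p$ and to $q$ read $\lambda^\circ$-routes $\sigma$ and $\tau$ to the corresponding registers of $\lambda^\circ$. There is therefore a path from $p$ to $q$ reading $\bar\sigma\tau\in K_\kappa$, and Lemma 13 applies.

(3) Ask $\theta$. The negative premise is provable by (1). In the positive premise, use (2) if required.

(4) Let $x$ be the shared variable, and ask $\mathbf x_l\notin D(\mathbf w_j)$. In the positive premise, (2) gives $p\leadsto_{\mathsf N}c_l$, so $x\mathbin\#x$ and $(dis)$ applies. The diagram of the negative premise entails $\mathbf x_l\in D(\mathbf w_j)$, and we conclude by (3).

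(5) Ask $\mathbf w_0=\mathbf w_j$. The negative premise is provable by (1). In the positive premise, the spine ends at a component $c_n$ with a $\mathsf v$-child $t$, and the diagram contains $\mathbf w_n=\mathbf w_j$. By (3) we can arrange that $t\leadsto_{\mathsf W}p$.

Now take $c_0,\dots,c_n$ as the spine again. The brackets just added below $c_n$ stay in the sequent, so $t\leadsto_{\mathsf W}p$ still holds. Apply $(sh)$ with $u=c_n$ and $w=p$, and prolong the spine by the new $\mathsf s$-bracket. The copy of $\Psi$ displays $\mathbf w_{n+1}$. The diagram contains $\mathbf w_n=\mathbf w_j$ and $\mathbf w_nR\mathbf w_{n+1}$, so (3) adds $\mathbf w_jR\mathbf w_{n+1}$. ∎

**Definition 16 (Representation).** A nested sequent with a spine *represents* $\Lambda=\mathcal R,\Gamma\vdash\Delta$ if each name $\nu$ of $\Lambda$ can be given a register $\nu^*$ of its sort, and a component $\hat\nu$ displaying $\nu^*$, so that:

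- each variable $x$ of $\Lambda$ lies in the signature of $\hat x$;
- if $w:\varphi$ is in $\Gamma$ (in $\Delta$), then $\varphi$ occurs on the left (right) of $\hat w$;
- the diagram contains $\theta^*$ for each $\theta\in\mathcal R$, where $\theta^*$ results from replacing names by their registers.

Representation is preserved when the sequent is extended and the spine is prolonged.

**Lemma 17 (Simulation).** *If $\Phi$ represents a sequent $\Lambda$ provable in $\mathsf L(\mathcal C)$, then $\Phi$ is provable in $\mathsf N(S(\mathcal C))$.*

*Proof.* We use induction on the height of the labeled proof. Permuting names preserves proofs and their height. We may therefore assume that a fresh variable of the last inference is also fresh for the nested sequent at the point where we introduce it. In each case we derive $\Phi$ from sequents that represent the premises of that inference. The numbers (1)–(5) refer to Lemma 15.

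*$(ax)$ and the Boolean rules.* Apply the same rule at $\hat w$.

*$(\bot)$.* As $\mathcal C\cup\mathcal R$ is unsatisfiable, so is $\mathcal C\cup\mathcal R^*$. Hence (1) applies.

*$(\Diamond_r)$, $(\exists_r)$, $(tp)$, $(rp)$.* The literal required in $\mathcal R$ has its image in the diagram. By (3) we obtain, respectively, $\hat w\leadsto_{\mathsf R}\hat u$, $\hat w\leadsto_{\mathsf D}\hat y$, $\hat w\leadsto_{\mathsf W}\hat u$ and $\hat x\leadsto_{\mathsf I}\hat y$. Then apply $(p_\Diamond)$, $(s_\exists)$, $(tp)$ or $(rp)$.

*$(\Diamond_l)$.* Apply $(\Diamond_l)$ at $\hat w$, and apply (5) to the new bracket. Let $\hat u$ be the copy and $u^*=\mathbf w_l$.

*$(\exists_l)$.* Apply $(\exists_l)$ at $\hat w$ with the variable $y$. Use $(d)$ to prolong the spine by a bracket with signature $y$, and take it as $\hat y$. By (4), add $y^*\in D(w^*)$ to the diagram.

*$(ds)$.* Apply $(ds)$ at $\hat w$, and then apply (4) to $\hat w$ and $\hat x_j$.

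*$(=_l)$.* Ask $x^*\ne y^*$. In the positive premise, (2) gives $x\mathbin\#y$, so the nested rule $(=_l)$ applies. In the negative premise, (3) adds $x^*=y^*$ to the diagram.

*$(=_r)$.* Ask $x^*=y^*$. In the positive premise, (2) gives $x\sim y$, so the nested rule $(=_r)$ applies. In the negative premise, (3) adds $x^*\ne y^*$.

*$(wit)$.* Ask the formula obtained from $\theta$ by replacing $u$ and $y$ with $\mathbf w_0$ and $\mathbf x_0$, and all other names with their registers. Use $y$ as the fresh variable of $(br)$. The positive premise represents the first labeled premise, with $\hat y=c_n$ and with $\hat u$ the $\mathsf v$-child of $c_n$. The negative premise represents the second. ∎

**Theorem 18 ($\mathsf N(S(\mathcal C))$ Soundness and Completeness).** *Let $\mathcal C$ be an r.e. set of frame conditions, and let $S(\mathcal C)$ be the finite context-free grammar of Definition 9. For every ordinary nested sequent $\Phi$, the following are equivalent:*

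1. *$\Phi$ is provable in $\mathsf N(S(\mathcal C))$;*
2. *$\Phi$ is valid on all $S(\mathcal C)$-frames;*
3. *$\Phi$ is valid on all $\mathcal C$-frames.*

*In particular, $\emptyset;\emptyset\vdash\varphi$ is provable iff $\varphi\in\mathsf{QK}(\mathcal C)$.*

*Proof.* Lemma 12 shows that (1) implies (2). A refutation on a $\mathcal C$-frame $F$ is also a refutation on $F^+$, once all predicates are made empty at records. So (2) implies (3) by Lemma 10.

Assume (3). Give each component of $\Phi$ its own label. Form a labeled sequent $\Lambda$ with $wRu$ for each edge, $x\in D(w)$ for each variable $x$ in the signature of $w$, and $w:\varphi$ on the appropriate side for each formula $\varphi$ of $w$. Then $\Lambda$ is $\mathcal C$-valid, and hence provable by Theorem 5. By Lemma 17 it suffices to pass from $\Phi$ to a sequent representing $\Lambda$.

Start a spine with $(in)$, so that the root displays $\mathbf w_1$. For each free variable $x$, use $(d)$ to prolong the spine by a bracket with signature $x$, and take it as $\hat x$.

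Then treat the edges of $\Phi$ from the root downwards. Suppose $\hat w$ has been chosen and contains the brackets that $w$ has in $\Phi$. For each child $u$ of $w$, Lemma 15(5) supplies a component $\hat u$ that contains a copy of the subtree at $u$, and it puts $w^*Ru^*$ into the diagram. Finally, Lemma 15(4) adds the atoms $x^*\in D(w^*)$. ∎

The cut rule preserves validity on $S$-frames, whichever component it is applied in. Hence any ordinary sequent provable with cuts is provable without them.

If infinite grammars are allowed, as in [14], the theorem holds for arbitrary $\mathcal C$. One takes a production $A_\kappa\to\sigma$ for each $\sigma\in K_\kappa$, and no padding is needed.

**Example 19.** Let $\mathcal C$ contain convergence, together with any domain conditions. The sequent
$$\mathbf e,\ [\emptyset;\emptyset\vdash\Diamond p]^\Diamond,\ [\emptyset;\emptyset\vdash\Diamond\neg p]^\Diamond$$
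expresses $\Diamond\Box p\to\Box\Diamond p$. Apply $(in)$, and then apply Lemma 15(5) to both brackets. The copies display some $\mathbf w_j$ and $\mathbf w_l$, and the diagram contains $\mathbf w_1R\mathbf w_j$ and $\mathbf w_1R\mathbf w_l$.

Ask $\mathbf w_jR\mathbf w_0\wedge\mathbf w_lR\mathbf w_0$. The negative premise contradicts convergence, so it is provable. The positive premise has a new $\mathsf v$-child $t$, and Lemma 15(3) makes $t$ reachable by $\leadsto_{\mathsf R}$ from both copies. Two uses of $(p_\Diamond)$ put $p$ and $\neg p$ on the right of $t$. The rules $(\neg_r)$ and $(ax)$ finish the proof.

We next show that the class of logics in Theorem 18 is the exact range of these systems. Call a grammar $S$ *adequate* if $\mathsf N(S)$ proves every formula valid on all $S$-frames.

**Theorem 20 (Characterization).** *A set of formulae is the set of theorems of $\mathsf N(S)$ for some finite adequate grammar $S$ iff it equals $\mathsf{QK}(\mathcal C)$ for some r.e. set $\mathcal C$ of frame conditions.*

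*Proof.* The direction from right to left is Theorem 18. Let $S$ be finite and adequate. By Lemma 12, the theorems of $\mathsf N(S)$ are exactly the formulae valid on the bases of all $S$-frames.

Definition 6 axiomatizes the $S$-frames by an r.e. first-order theory $\mathcal T$. Let $\mathcal C$ consist of the frame conditions whose relativization to the base follows from $\mathcal T$. This set is r.e. Every base of an $S$-frame is a $\mathcal C$-frame, so every member of $\mathsf{QK}(\mathcal C)$ is a theorem.

Conversely, let $\varphi$ fail in a model $M$ on a $\mathcal C$-frame $F$. The relativized theory of $F$ is consistent with $\mathcal T$, since otherwise $\mathcal C$ would contain the negation of a sentence true in $F$. So some $S$-frame $E$ has a base elementarily equivalent to $F$.

By the Keisler–Shelah theorem [4], elementarily equivalent structures have isomorphic ultrapowers over a suitable ultrafilter. Take such an ultrafilter for $F$ and the base of $E$. By Łoś's theorem, the ultrapower of $E$ is an $S$-frame, and the ultrapower of $M$ falsifies $\varphi$ on a frame isomorphic to its base. Hence $\varphi$ is not a theorem. ∎

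The *size* of a proof is its number of symbols. For $\mathsf L(\mathcal C)$ we also count, at each $(\bot)$-leaf, a derivation of a contradiction from $\mathcal C\cup\mathcal R$ in a fixed Hilbert system for first-order logic.

**Theorem 21 (Proof Size).** *If $\mathcal C$ is finite, then $S(\mathcal C)$ can be chosen so that every $\mathsf L(\mathcal C)$-proof of $\vdash w:\varphi$ of size $N$ yields an $\mathsf N(S(\mathcal C))$-proof of $\emptyset;\emptyset\vdash\varphi$ of size polynomial in $N$.*

*Proof.* We choose the machines in Definition 9 as follows. Strings built from routes are accepted in nondeterministic polynomial time. On input $\bar\alpha\alpha$, the machine for $K_{\mathsf N}$ guesses and checks a finite set $\mathcal R$, a derivation of a contradiction from $\mathcal C\cup\mathcal R$, and a substitution of registers for names that maps $\mathcal R$ into $\delta(\alpha)$.

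Now follow the proofs of Theorem 18 and Lemma 17. The initial spine has length $O(N)$. Each labeled inference causes a bounded number of formulae to be asked. When the spine has length $\ell$, asking one of them adds $O(N\log(\ell+2))$ brackets to it. There are $O(N)$ such steps on a branch, so every spine has length $O(N^3)$.

Lemma 15(1) is used in two ways. At a $(\bot)$-leaf, the labeled proof supplies the contradiction. Everywhere else, the contradiction lies among at most three formulae of the diagram, and these have one of finitely many forms up to their indices. So every string to which Lemma 13 is applied has polynomial length and is accepted in polynomial time. By Fact 3, each padding has polynomial size.

Padding does not lengthen the spine, and $(sh)$ only copies brackets of the form $[\emptyset;\psi\vdash\emptyset]^\Diamond$. Each labeled inference is thus replaced by polynomially many nested inferences, each adding polynomially many symbols. The total size is polynomial in $N$. ∎

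Our last result trades reachability for structural rules, following the correspondence between the two in [10, 21].

**Theorem 22 (Elimination of Side Conditions).** *For every r.e. set $\mathcal C$ of frame conditions there is a cut-free nested system, with finitely many bracket types and finitely many rule schemes, that has no side conditions other than freshness and proves an ordinary sequent iff it is valid on all $\mathcal C$-frames.*

*Proof.* Add to $S(\mathcal C)$ a nonterminal $\bar A$ for each nonterminal $A$, together with the converse of each production. Then $L(\bar A)$ consists of the converses of the strings in $L(A)$. Admit all terminals and nonterminals as bracket types.

In $(p_\Diamond)$, replace $w\leadsto_{\mathsf R}u$ by "$w$ is an $\bar A_{\mathsf R}$-child of $u$". In all other rules, and in the definitions of $\sim$ and $\#$, replace $p\leadsto_\kappa q$ by "$q$ is an $A_\kappa$-child of $p$". These requirements are part of the shape of the rule. In each case the rule only inspects the child and adds nothing to it. Add the following structural rules.

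- For each $a\in B$: if $u$ is an $a$-child of $w$, the premise adds to $u$ an $\bar a$-bracket containing a copy of the subtree at $w$.
- For each production $A\to Y_1\cdots Y_k$: if a descending path with types $Y_1,\dots,Y_k$ leads from $w$ to $u$, the premise adds to $w$ an $A$-bracket containing a copy of the subtree at $u$.

For soundness, interpret the type $A$ on an $S(\mathcal C)$-frame by $R_A=\bigcup_{\sigma\in L(A)}R_\sigma$. The structural rules preserve refutations, since each copy can be mapped like its original. The modified rules do so by (E5). Soundness for $\mathcal C$-frames follows from Lemma 10.

For completeness, suppose a path from $p$ to $q$ reads $\sigma\in L(A)$, and let $\Psi$ be the subtree at $q$. Traverse the path backwards from $q$, and apply the first structural rule at every step where the original path moves from a child to its parent. By induction, each component on the path acquires a descending path that spells the remaining suffix of $\sigma$ and ends in an extension of $\Psi$. In particular, $p$ acquires one spelling $\sigma$.

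Next, undo a derivation of $\sigma$ from $A$, one production at a time, with the second structural rule. At the end $p$ has an $A$-bracket containing an extension of $\Psi$. No new variables have been introduced. The modified rule can now inspect this bracket in place of $q$. For $(p_\Diamond)$, apply the construction to the reversed path.

Induction on proofs now gives the following: if $\Phi$ is provable in $\mathsf N(S(\mathcal C))$, then every extension of $\Phi$ with the same free variables is provable in the new system. Theorem 18 completes the proof. ∎

## 6 Conclusion

With seven auxiliary bracket types and one fixed list of rules, context-free reachability gives a cut-free nested system for every first-order modal logic determined by an r.e. set of first-order frame conditions. Finite adequate grammars give no other logics, and for finitely many conditions the systems polynomially simulate the labeled calculus of Section 3.

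Several questions remain. We have proved completeness only for ordinary end sequents, and we have not given a syntactic cut-elimination procedure. Our grammars come from a general simulation of machines, so it would be useful to find small ones for particular conditions such as density and convergence. It would also be interesting to know for which conditions regular grammars suffice.
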